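# Identification and Oracle Efficient Estimation of Homothetic Functions with Ordinal Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a smooth homothetic function of $d\ge2$ inputs, with positive marginal products and rectangular support, where each input is observed only up to its own unknown smooth increasing transformation. We give a necessary and sufficient condition for $R$ to identify the input quantities up to their units and one common power. With two inputs the condition is that the technology is not CES. In general it is that the factor shares satisfy none of three explicit identities. The shares are then point identified.

We also construct an estimator of the homogeneous component that uses only outcomes and input ranks. Here $R$ is a conditional mean, the errors are sub-Gaussian, the design density is continuous and positive, and the unknown functions obey known bounds on $p\ge2$ derivatives. At each identified model, and at every interior input mix except at most two, the estimator is asymptotically equivalent to local least squares with both the link function and the input quantities known. No condition relates $p$ to $d$.

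*JEL Codes:* C14, C21, D24.

*Keywords:* Elasticity of Substitution; Homothetic Function; Identification; Oracle Efficiency; Ordinal Data; Ranks.

## 1 Introduction

Let $Y_i$ be an observed outcome, and let $U_i=(U_{i1},\dots,U_{id})$, $d\ge2$, be the logarithms of the inputs that produced it. Suppose the inputs are continuously distributed but measured ordinally, so we see which of two units has more of an input but not how much more. Let $X_{ij}\in[0,1]$ be the population rank of $U_{ij}$. Then $U_{ij}=u_j(X_{ij})$ for an unknown quantile function $u_j$. Write $u(x)=(u_1(x_1),\dots,u_d(x_d))$. We consider a function $R$ of the ranks, such as $E(Y_i\mid X_i=x)$, that is homothetic in the unobserved quantities:

$$R(x)=h[S(u(x))],\qquad S(t)=t_d+g(z(t)),\qquad z(t)=(t_1-t_d,\dots,t_{d-1}-t_d). \tag{1}$$

The functions $h$ and $g$ are also unknown. We call $z(t)$ the input mix.

With $v=e^{t_d}$, $G=e^g$ and $H=h\circ\log$, this is the model $H[vG(z)]$ of Lewbel and Linton (2007). They observe $v$ and $z$, and they estimate $G$ as accurately as if $H$ were known. In (1) neither variable is observed, and we cannot even tell whether two bundles lie on the same ray. We ask whether homotheticity itself supplies the missing scales, and at what statistical cost.

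The question arises when inputs are skills, health or management quality, for which conclusions can depend on an arbitrary choice of scale (Bond and Lang (2013)). The main objects of interest are the factor shares $S_j=\partial S/\partial t_j$, which sum to one. With two inputs there is also the elasticity of substitution $1/(1-\rho)$, where

$$\rho(z)=\frac{g''(z)}{g'(z)[1-g'(z)]}. \tag{2}$$

The inputs are gross complements where $\rho<0$.

Changing the units of the inputs, or raising them all to one positive power, preserves homotheticity. For smooth increasing components on a rectangular support, Theorem 1 says exactly when there is no other ambiguity. The shares and the sign of $\rho$ are then identified without any normalization. With two inputs the only exception is a constant elasticity of substitution (CES), in which case every constant $\rho$ fits equally well. So ordinal data reveal whether two inputs are gross complements if and only if their elasticity of substitution varies.

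For identified regression models satisfying Assumption B, Theorems 2 and 3 show that the missing scales cost nothing to first order in estimating $g$. At interior mixes, with at most two exceptions, our rank based estimators of $g$ and of the shares have the same limiting distributions as estimators that know $h$ and every $U_i$. These results hold at each fixed identified model. They are not uniform near the exceptional models.

The closest earlier work on identification lies outside econometrics. For $d=2$, the isoquants and the two families of coordinate lines form a planar 3-web. Cartan (1908) showed that the infinitesimal symmetries of such a web form a space of dimension 0, 1 or 3, with 3 occurring only in the additive case; see also Agafonov (2015). Apart from smoothness conditions, the two-input case of Theorem 1 is an economic reading of his theorem. Cohen and Narens (1979) and Luce and Narens (1985) prove related uniqueness results for homogeneous representations of binary operations. For $d\ge3$ there are many nonadditive exceptions, and we know of no earlier classification of them. Our use of the eigenvectors of a symmetry on a finite dimensional solution space follows an idea of Marín, Pereira and Pirio (2006).

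Agostinelli and Wiswall (2016) and Freyberger (2022) show how restrictions on a skill technology determine location and scale parameters in a log-linear measurement system. Puknys (2026) observes, in a parametric technology with free scale parameters, that only the sign of the substitution parameter is identified. That literature allows measurement error, which we do not. Our scales and technology, however, are both recovered nonparametrically.

Jacho-Chávez, Lewbel and Linton (2010) allow an unknown transformation of $v$, but they observe $z$. When $d=2$, equation (1) is a nested model of the kind studied by Horowitz and Mammen (2007). They obtain the optimal rate for the regression function, and they point out the difficulty of recovering its components once a covariate enters more than once. Theorem 2 recovers the components at that rate in the present model.

## 2 Informal Description of the Estimators

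Matching rests on the fact that two bundles on one isoquant stay on a common isoquant when both are scaled up. With ordinal inputs we must first discover what scaling up means. It is a change, made input by input, that carries isoquants into isoquants. Moving each $t_j$ by a small multiple of $a_j(t_j)$ has this property to first order when, for some function $a_0$,

$$\sum_{j=1}^d S_j(t)\,a_j(t_j)=a_0(S(t)). \tag{3}$$

True scaling is the solution $a_0=\dots=a_d=1$. The model is identified when every solution is a multiple of this one.

To estimate the model we first fit all of $u$, $g$ and $h$ together. We then treat the fitted $u$ and $h$ as known and refit $g$ locally. The first step converges only as fast as the second, so its error cannot be dismissed on grounds of size. However, that error affects the second step only through an average along one ray. We adjust the first fit so that its residuals are nearly orthogonal to polynomials, which makes every fixed average of its error negligible.

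## 3 Identification

A *structure* is a triple $\theta=(u,g,h)$ with the following properties. Each $u_j$ is $C^1$ on $[0,1]$ with $u_j'>0$ and range $I_j$. On the box $\mathcal B=I_1\times\dots\times I_d$, the function $S$ in (1) is $C^1$ with every $S_j>0$. On $I_0=S(\mathcal B)$, the function $h$ is $C^1$ with $h'>0$. Derivatives are understood to be continuous up to the boundary.

Two structures generating the same $R$ are *similar* if $u_j^*=cu_j+c_j$ for all $j$, with one $c>0$. We call $\theta$ *identified* if every structure generating $R$ is similar to it.

**ASSUMPTION A.** *The function $R$ is known on $[0,1]^d$ and is generated through (1) by a structure $\theta$ whose $g$ is twice continuously differentiable.*

Consider the following identities on $\mathcal B$, in which all constants are real:

$$\sum_{j=1}^d c_jS_j(t)=0,\qquad (c_1,\dots,c_d)\ne0; \tag{E1}$$

$$\sum_{j=1}^d c_je^{\lambda t_j}S_j(t)=c_0e^{\lambda S(t)},\qquad \lambda\neq0,\quad (c_1,\dots,c_d)\ne0; \tag{E2}$$

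$$\sum_{j=1}^d (t_j+c_j)S_j(t)=S(t)+c_0. \tag{E3}$$

**THEOREM 1.** *Under Assumption A:*

*(a) $\theta$ is identified if and only if no identity of the form (E1), (E2) or (E3) holds. The same condition is necessary and sufficient for all structures generating $R$ to have the same share functions $x\mapsto S_j(u(x))$.*

*(b) When $d=2$, $\theta$ fails to be identified if and only if the technology is CES on $\mathcal B$. This means that $g$ is affine or that $g(z)=\rho^{-1}\log(\alpha_1e^{\rho z}+\alpha_2)$, with $\rho\ne0$ and $\alpha_1,\alpha_2>0$.*

*(c) In every case, the similarity classes of structures generating $R$ are parametrized by a convex set of dimension at most $d$.*

**PROOF OF THEOREM 1.** Let $\mathcal A$ be the space of $a=(a_0,\dots,a_d)$, with $a_j$ continuous on $I_j$, that solve (3) on $\mathcal B$. It contains $\mathbf 1=(1,\dots,1)$. Lemma 2 in the Appendix shows that $\dim\mathcal A\le d+1$, that the elements of $\mathcal A$ are analytic, and that $a\in\mathcal A$ implies $a'\in\mathcal A$.

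Suppose $\theta^*$ generates $R$. Put $\chi_j=u_j^*\circ u_j^{-1}$ for $j\ge1$, put $\chi_0=h^{*-1}\circ h$, and let $a_j=1/\chi_j'$. Writing $\chi(t)=(\chi_j(t_j))_{j\ge1}$, we have $S^*(\chi(t))=\chi_0(S(t))$. Therefore

$$S_j^*(\chi(t))=S_j(t)\,a_j(t_j)/a_0(S(t)). \tag{4}$$

Summing over $j$ gives $a\in\mathcal A$.

Conversely, let $a\in\mathcal A$ have positive components, let $\chi_j$ be a primitive of $1/a_j$, and set $S^*=\chi_0\circ S\circ\chi^{-1}$. By (3) and (4), the partial derivatives of $S^*$ are positive and sum to one on the box $\chi(\mathcal B)$. Hence $S^*(t)-t_d$ is a function $g^*$ of $z(t)$, and $(\chi\circ u,g^*,h\circ\chi_0^{-1})$ is a structure generating $R$.

Similarity classes thus correspond to rays in the open convex cone of positive elements of $\mathcal A$. This proves (c), and it shows that $\theta$ is identified exactly when $\mathcal A=\mathbb R\mathbf 1$. By (4), the shares are unchanged exactly when $a_j(t_j)=a_0(S(t))$ for all $j$ and $t$. Since the coordinates vary freely, this means $a\in\mathbb R\mathbf 1$.

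Each of (E1)–(E3) exhibits an element of $\mathcal A$ outside $\mathbb R\mathbf 1$. For the converse, suppose $\dim\mathcal A\ge2$ and regard differentiation as a linear map of $\mathcal A$.

Suppose first that this map is nilpotent. If its kernel contains a constant vector outside $\mathbb R\mathbf 1$, subtracting a multiple of $\mathbf 1$ gives (E1). Otherwise the map has a single Jordan block, so $a'=\mathbf 1$ for some $a\in\mathcal A$. This is (E3).

Suppose instead that it has an eigenvalue $\lambda\ne0$, with eigenvector $a_j(s)=c_je^{\lambda s}$ in the complexification of $\mathcal A$. If $\lambda$ is real we obtain (E2). To treat nonreal $\lambda$, let $a,\tilde a$ be two solutions of (3), and put $V=\sum_{j\ge1}a_j\partial_j$ and $\tilde V=\sum_{j\ge1}\tilde a_j\partial_j$. Since $S$ is $C^2$,

$$\sum_{j=1}^d(a_j\tilde a_j'-a_j'\tilde a_j)S_j=V\tilde VS-\tilde VVS=(a_0\tilde a_0'-a_0'\tilde a_0)(S).$$

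Taking $\tilde a$ to be the conjugate of the eigenvector shows that $(|c_j|^2e^{2(\operatorname{Re}\lambda)s})_{j=0}^d\in\mathcal A$. This gives (E2) if $\operatorname{Re}\lambda\ne0$. If $\operatorname{Re}\lambda=0$, it gives (E1) unless $|c_0|=\dots=|c_d|$. In that last case, (3) expresses the point $c_0e^{\lambda S(t)}$ of a circle as an average, with positive weights, of the points $c_je^{\lambda t_j}$ of the same circle. Then $c_1e^{\lambda t_1}=c_2e^{\lambda t_2}$ throughout $\mathcal B$, which is impossible. This proves (a).

Now let $d=2$. Identity (E1) says that $g'$ is constant. Differentiating (E3) in $t_1$ gives $(z+c_1-c_2)g''(z)=0$, so again $g$ is affine. For (E2), put $y_j=e^{-\lambda t_j}$ and $P(y)=e^{-\lambda S(t)}$. Then $y\cdot\nabla P=P$, and (E2) reads $(c_1,c_2)\cdot\nabla P=c_0$. The Hessian of $P$ therefore annihilates both $y$ and $(c_1,c_2)$, so it vanishes off a line and hence everywhere. Thus $P$ is linear, which is the CES form with $\rho=-\lambda$. Conversely, a linear $P$ satisfies (E2). ■

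A similarity with factor $c$ divides $\rho$ in (2) by $c$, so identification determines the sign of $\rho$ at every rank vector. In the CES case, by contrast, $R=F(m_1(x_1)+m_2(x_2))$ with $F,m_1,m_2$ increasing. For large $C$, the scales $u_j^*=\log(\rho^*m_j+C)/\rho^*$ give a CES structure with any $\rho^*\ne0$, and $u_j^*=m_j$ gives $\rho^*=0$.

When $d\ge3$, any technology in which two inputs enter only through a CES aggregate satisfies (E1) or (E2). This includes the usual nested CES forms. An example of (E3) is the mean of $t_1,\dots,t_d$ minus a small multiple of their standard deviation, on a box that avoids the diagonal.

The homothetic translog, in which $g$ is quadratic, is identified whenever its Hessian $\Gamma$ is nonsingular. To see this, write $c=(c_1,\dots,c_d)$. Differentiating (E1) gives $\Gamma z(c)=0$, so the $c_j$ are equal and hence zero. Differentiating (E3) gives $\Gamma z(t+c)=0$ for all $t$, which is impossible. Identity (E2) would extend analytically to $\mathbb R^d$. Along a line on which $S$ has degree two, $e^{\lambda S}$ is not an exponential polynomial, so $c_0=0$. Independence of the $e^{\lambda t_j}$ over the polynomials then gives $c=0$.

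The identities restrict to smaller boxes, so any $g$ that equals such a quadratic on some open set is identified. Replacing $g$ near one point by a slightly perturbed Taylor polynomial shows that identified technologies are dense in $C^2$.

## 4 Estimation

We observe $Y_i$ and the ordering of each input for $i=1,\dots,n$, with $n$ even. Split the sample into two halves. Let $\widehat X_{ij}$ be the rank of unit $i$ in input $j$ within its half, divided by $n/2$. Put $d_Z=d-1$ and $\delta_n=n^{-p/(2p+d_Z)}$.

Fix an integer $p\ge2$ and a constant $M$. Let $\Theta$ consist of the triples with $u_j\in C^p[0,1]$, $g\in C^p(\mathbb R^{d_Z})$ and $h\in C^p(\mathbb R)$ that satisfy the following conditions. The numbers $|g(0)|$, $|h(0)|$ and all derivatives of orders $1,\dots,p$ are bounded by $M$. The derivatives $u_j'$ and $h'$ are at least $1/M$, as are the $S_j$ on $u([0,1]^d)$. Finally,

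$$\int_0^1u_j=0\quad(1\le j\le d),\qquad \int_0^1(2x-1)u_1(x)\,dx=1,\qquad \int_{|z|_\infty\le1/(4M)}g(z)\,dz=0. \tag{5}$$

These normalizations fix the units, the common power and the level of $g$. Each $I_j$ contains $[-1/(2M),1/(2M)]$, so the last integral is over a compact subset of the interior of $z(\mathcal B)$. Every structure with $C^p$ components is similar to the restriction of a member of $\Theta$ when $M$ is large enough.

Write $R_\vartheta$ for the function generated by $\vartheta\in\Theta$. A bounded subset of $C^p$ on a $k$-dimensional cube has sup-norm $\eta$-entropy $O(\eta^{-k/p})$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Since $R_\vartheta$ is Lipschitz in its components, the class $\{R_\vartheta\}$ has a sup-norm $\eta$-net $\mathcal R(\eta)$, drawn from the class, with

$$\log|\mathcal R(\eta)|\le C\eta^{-d_Z/p}. \tag{6}$$

### 4.1 Simultaneous Estimation of $u$, $g$ and $h$

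Work in one half of the sample. Let $\check R$ minimize $\sum_i[Y_i-f(\widehat X_i)]^2$ over $f\in\mathcal R(\delta_n)$. Let $e_1,e_2,\dots$ enumerate the monomials on $[0,1]^d$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm there. The pilot estimator $\widehat\theta=(\widehat u,\widehat g,\widehat h)$ is any measurable element of $\Theta$ that minimizes, to within $1/n$,

$$Q(\vartheta)=\|R_\vartheta-\check R\|_2+(\log n)\sum_{k\ge1}2^{-k}\left|\frac2n\sum_i[Y_i-R_\vartheta(\widehat X_i)]\,e_k(\widehat X_i)\right|. \tag{7}$$

### 4.2 Local Estimation of $g$

For $i$ in the other half, put $\widehat U_i=\widehat u(\widehat X_i)$, $\widehat Z_i=z(\widehat U_i)$ and $\widehat w_i=\widehat h'(\widehat U_{id}+\widehat g(\widehat Z_i))$. Take a kernel $K$, a bandwidth $b$ and a center $\zeta$. Let $q(y)=(y^\alpha/\alpha!)_{|\alpha|\le p-1}$ and $\widehat y_i=(\widehat Z_i-\zeta)/b$. Solve

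$$\widehat m(\beta)=\frac{2}{nb^{d_Z}}\sum_iK(\widehat y_i)\,q(\widehat y_i)\,\widehat w_i\left[Y_i-\widehat h\big(\widehat U_{id}+\beta^\top q(\widehat y_i)\big)\right]=0, \tag{8}$$

taking $\beta=0$ if there is no unique root. Exchange the two halves, repeat, and let $\widetilde\beta$ be the average of the two solutions. Then $b^{-|\alpha|}\widetilde\beta_\alpha$ estimates $\partial^\alpha g$.

To estimate at a given mix $z_0$, take $\zeta=z_0$. To estimate the shares of a unit with given ranks $x$, take $\zeta=z(\widehat u(x))$.

### 4.3 Discussion

The function $-\widehat m$ is the gradient of a convex function, so the local step is easy to compute. The pilot is a nonconvex search, and we make no claim about its computational cost. The proofs use $\check R$ only through $\|\check R-R\|_2=O_p(\delta_n)$, so any estimator from the same half with that rate can replace it.

The penalty in (7) yields a weak form of the plug-in property of Bickel and Ritov (2003). Giné and Nickl (2009) similarly keep a density estimator close to the empirical distribution. The sample splitting follows Schick (1986).

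## 5 Distribution Theory

**ASSUMPTION B.**

B1. *The pairs $(Y_i,X_i)$ are i.i.d. The vector $X_i$ has uniform marginals and a continuous, strictly positive density on $[0,1]^d$.*

B2. *$Y_i=R(X_i)+\varepsilon_i$, where $E(\varepsilon_i\mid X_i)=0$ and $E(e^{s\varepsilon_i}\mid X_i)\le e^{Cs^2}$ for all real $s$. The function $\sigma^2(x)=E(\varepsilon_i^2\mid X_i=x)$ is continuous.*

B3. *$R=R_\theta$ for some $\theta\in\Theta$ that satisfies none of (E1)–(E3).*

Let $U=u(X)$, $U_0=S(U)$ and $Z=z(U)$. Let $\mathcal H$ be the Hilbert space of $(a_0,\dots,a_d,\gamma)$ with squared norm $\sum_{j=0}^dEa_j(U_j)^2+E\gamma(Z)^2$. We measure the error of $\theta^*\in\Theta$ by the element $\Delta(\theta^*)\in\mathcal H$ with components

$$a_0=-\frac{h^*-h}{h'},\qquad a_j=(u_j^*-u_j)\circ u_j^{-1}\quad(j\ge1),\qquad \gamma=g^*-g. \tag{9}$$

Its norm is equivalent to the sum of the $L^2$ errors of the link, the scales and $g$.

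**THEOREM 2.** *Under Assumption B there is a constant $C$, depending on the true model, such that*

$$\|\Delta(\theta^*)\|\le C\|R_{\theta^*}-R\|_2\qquad\text{for all }\theta^*\in\Theta. \tag{10}$$

*Moreover, $\|\Delta(\widehat\theta)\|=O_p(\delta_n)$, and $\ell(\Delta(\widehat\theta))=o_p(\delta_n)$ for each fixed bounded linear functional $\ell$ on $\mathcal H$.*

Although (3) involves derivatives, (10) shows that recovering the components from $R$ is well posed. The rate $\delta_n$ is optimal for a regression on $d-1$ variables (Stone (1982)). With two inputs, all four functions $u_1,u_2,g,h$ converge at the univariate rate.

### 5.1 Efficiency

Let the oracle estimator $\overline\beta$ solve (8) on the full sample with $\zeta=z_0$, using the true $U_i$, the true $h$, and the weights $w_i=h'(S(U_i))$. This is the local polynomial version of the benchmark in Lewbel and Linton (2007).

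**ASSUMPTION C.** *The kernel $K$ is a Lipschitz probability density on $\mathbb R^{d_Z}$ with compact support. The bandwidth satisfies $1/\log n\le bn^{1/(2p+d_Z)}$ for large $n$, and $bn^{1/(2p+d_Z)}\to\kappa\in[0,\infty)$. The point $z_0$ is interior to $z(\mathcal B)$ and differs from $z(u(0,\dots,0))$ and $z(u(1,\dots,1))$.*

Let $f_Z$ be the density of $Z$, and define

$$r_n=(nb^{d_Z})^{-1/2},\qquad \beta(z)=\big(b^{|\alpha|}\partial^\alpha g(z)\big)_{|\alpha|\le p-1},\qquad \pi(y)=\sum_{|\alpha|=p}\frac{\partial^\alpha g(z_0)y^\alpha}{\alpha!},$$

$$N_k=\int K^kqq^\top\quad(k=1,2),\qquad \Omega=\frac{E[\sigma^2(X)h'(U_0)^2\mid Z=z_0]}{f_Z(z_0)\,\{E[h'(U_0)^2\mid Z=z_0]\}^2}.$$

**THEOREM 3.** *Let Assumptions B and C hold.*

*(a) If $\zeta=z_0$, then $\widetilde\beta-\overline\beta=o_p(r_n)$ and*

$$r_n^{-1}[\widetilde\beta-\beta(z_0)]\Longrightarrow N\left(\kappa^{p+d_Z/2}N_1^{-1}\!\int Kq\pi,\ \ \Omega\,N_1^{-1}N_2N_1^{-1}\right).$$

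*(b) If $z_0=z(u(x))$ and $\zeta=z(\widehat u(x))$, both conclusions hold for the components with $|\alpha|\ge1$.*

Apart from the kernel constant and the passage from $G$ to $\log G$, $\Omega$ is the efficient variance $\Omega_4$ of Lewbel and Linton. Part (b) says that the shares of a unit with given ranks are estimated as accurately as if all quantities had been measured. When $d=2$, $p\ge3$, $\kappa=0$ and $\Omega>0$, the quadratic coefficient gives an asymptotically normal test for gross complementarity. The usual sandwich standard errors from (8) are consistent.

## 6 Extensions and Conclusions

Theorem 1 applies unchanged to homothetically separable functions $R(x,w)=h[S(u(x)),w]$ when each $h(\cdot,w)$ is $C^1$ with positive derivative. Fixing $w$ gives sufficiency, and the link $h(\chi_0^{-1}(\cdot),w)$ supplies the rival structures. With several homogeneous blocks it applies to one block at a time.

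On a connected open support, it suffices for identification that (E1)–(E3) all fail on one small box. The functions $a_j$ attached to a rival structure equal a common constant there, and by Lemma 2 they are analytic throughout.

Our distribution theory covers regressions without $w$. We have not determined the best rate for the individual scales when $d\ge3$, or how to make inference robust near the exceptional models.

## 7 Appendix

In Lemmas 1 and 2, $U$ may have any density on $\mathcal B$ that is bounded above and away from zero. Define the bounded operator $T:\mathcal H\to L^2(U)$ by

$$T(a,\gamma)=\sum_{j=1}^dS_j(U)a_j(U_j)-a_0(U_0)+\gamma(Z).$$

The first lemma adapts the compactness argument that Breiman and Friedman (1985) use for additive models. A *chord* is a segment $\{t\in\mathcal B:z(t)=z\}$, and the *extreme corners* of $\mathcal B$ are its smallest and largest points.

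**LEMMA 1.** *The kernel of $T$ is finite dimensional, and $T$ is bounded below on every closed subspace that meets the kernel only in zero.*

**PROOF.** Each pair $(A,A')$ of distinct members of $\{U_0,U_1,\dots,U_d,Z\}$ has a bounded joint density with bounded support. For $(U_j,Z)$, $0\le j\le d$, this holds because the pair is an injective function of $U$ with unit Jacobian. For $(U_0,U_j)$, replace a coordinate $t_k$, $k\ne j$, by $S(t)$, and use that $S_k$ is bounded away from zero. The remaining pairs are immediate.

We claim that $\max\{f_A(A),f_{A'}(A')\}\ge\eta$ almost surely, for some $\eta>0$. This is clear if the pair includes some $U_j$ with $j\ge1$. Consider $(U_0,Z)$. The density $f_Z$ is at least a multiple of the chord length, which is bounded below near the two extreme corners. Away from those corners, $U_0$ stays in a compact subset of the interior of $I_0$. Every value in that subset is attained at an interior point of $\mathcal B$, so a local change of variables and compactness bound $f_{U_0}$ below there. This proves the claim. Consequently

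$$\iint\frac{f_{AA'}^2}{f_Af_{A'}}\le\frac C\eta\iint f_{AA'}\left(\frac1{f_A}+\frac1{f_{A'}}\right)<\infty.$$

Each off-diagonal block of $T^*T$ has a kernel, relative to the product of the marginal laws, bounded by $f_{AA'}/(f_Af_{A'})$. These blocks are therefore Hilbert–Schmidt. The diagonal blocks multiply by $1$ or by $E(S_j^2\mid U_j)$, which is bounded away from zero. So $T^*T$ is an invertible operator plus a compact one, and every bounded sequence $\xi_k$ with $T\xi_k\to0$ has a convergent subsequence. Both conclusions follow. ■

**LEMMA 2.** *If $T(a,\gamma)=0$, then each $a_j$ agrees almost everywhere with an exponential polynomial, and $a'\in\mathcal A$. Also, $\dim\mathcal A\le d+1$.*

**PROOF.** Take a closed box $\mathcal B'$ with nonempty interior inside the interior of $\mathcal B$. Let $\mathcal E$ be the space of $C^\infty$ vectors $\tilde a$ for which some $(\tilde a,\tilde\gamma)$ lies in the kernel of the operator associated with $\mathcal B'$. By Lemma 1, $\mathcal E$ is finite dimensional and hence closed.

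Adding $s$ to every coordinate of $t$ adds $s$ to $S$ and leaves $z$ and the $S_j$ unchanged. For small $s$, therefore, $(a(\cdot+s),\gamma)$ solves the kernel equation on $\mathcal B'$. Each $a_j$ is locally square integrable in the interior of $I_j$. By Fubini's theorem, the convolutions of $a$ with narrow smooth kernels belong to $\mathcal E$. They converge to the restriction of $a$, which thus belongs to $\mathcal E$.

For $\tilde a\in\mathcal E$, the function $\sum_jS_j\tilde a_j-\tilde a_0(S)$ is constant on almost every chord. Its derivative along chords is the continuous function $\sum_jS_j\tilde a_j'-\tilde a_0'(S)$, which must vanish. So $\tilde a'$ solves (3) on $\mathcal B'$, and differentiation maps $\mathcal E$ into itself. By the Cayley–Hamilton theorem, each component solves a linear differential equation with constant coefficients, and so is an exponential polynomial. Let $\mathcal B'$ increase to $\mathcal B$. The exponential polynomials agree on overlaps, and the equation for $a'$ extends to the boundary by continuity.

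For the dimension bound, fix an interior point $t^*$ and put $t_0^*=S(t^*)$. Suppose a nonzero $a\in\mathcal A$ satisfies the $d+1$ linear conditions $a_j(t_j^*)=0$ for $j\ge1$ and $a_0'(t_0^*)=0$. By (3), $a_0(t_0^*)=0$ too. Let $k\ge1$ be the least order of vanishing among the components, and let $\alpha_j$ be their $k$th Taylor coefficients. The leading terms of (3) give

$$\sum_{j=1}^dS_j(t^*)\alpha_jy_j^k=\alpha_0\Big(\sum_{j=1}^dS_j(t^*)y_j\Big)^k\qquad\text{for all }y\in\mathbb R^d.$$

If $k=1$ then $\alpha_0=0$ by assumption, and if $k\ge2$ the mixed terms force $\alpha_0=0$. Hence every $\alpha_j=0$, a contradiction. ■

**PROOF OF THEOREM 2.**

*Step 1: continuity.* Suppose $\theta_k\in\Theta$ and $\|R_{\theta_k}-R\|_2\to0$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally in $C^1$. The limit is a structure that generates $R$ and satisfies (5). By Theorem 1 it is similar to $\theta$, so by (5) it has the same $u$. Then (3) gives $\chi_0'=1$, so its $g$ differs from the true one by a constant, which (5) sets to zero. Thus the components of $\theta_k$ converge in $C^1$ to those of $\theta$ on $[0,1]$, $z(\mathcal B)$ and $I_0$ respectively.

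*Step 2: inequality (10).* Every $\Delta(\theta^*)$ lies in the closed subspace $\mathcal H_0$ defined by

$$Ea_j(U_j)=0\quad(j\ge1),\qquad E[(2X_1-1)a_1(U_1)]=0,\qquad \int_{|z|_\infty\le1/(4M)}\gamma=0.$$

Let $(a,\gamma)\in\mathcal H_0\cap\ker T$. Since $\mathcal A=\mathbb R\mathbf 1$, Lemma 2 gives $a_j(s)=cs+c_j$. The first two constraints force $c=c_1=\dots=c_d=0$. Then $\gamma=c_0$, and the third forces $c_0=0$. By Lemma 1, $T$ is bounded below on $\mathcal H_0$.

Write $U^*=u^*(X)$ and use the notation (9). We have exactly

$$R_{\theta^*}(X)-R(X)=h^*(S^*(U^*))-h^*(U_0)-h'(U_0)a_0(U_0),$$

$$S^*(U^*)-U_0=S^*(U^*)-S^*(U)+\gamma(Z).$$

Apply the mean value theorem to $h^*$ and $S^*$. Their first derivatives are uniformly Lipschitz, so Step 1 gives

$$\big|R_{\theta^*}(X)-R(X)-h'(U_0)\,T\Delta(\theta^*)\big|\le\omega(\|R_{\theta^*}-R\|_2)\Big(\sum_{j=1}^d|a_j(U_j)|+|\gamma(Z)|\Big), \tag{11}$$

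where $\omega(r)\to0$ as $r\to0$. The lower bound on $T$ now gives (10) when $\|R_{\theta^*}-R\|_2$ is small. Otherwise (10) holds because $\Delta$ is bounded on $\Theta$.

*Step 3: the rate.* Let $P$ be the law of $X$, and let $P_n$ be the empirical law of the $X_i$ in the pilot half. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|\widehat X_i-X_i|=O_p(n^{-1/2})$, and the $R_\vartheta$ are uniformly Lipschitz. Note that $\delta_n^{-d_Z/p}=n\delta_n^2\to\infty$.

Consider any nonrandom family of at most $\exp(Cn\delta_n^2)$ uniformly bounded functions. Bernstein's inequality and a union bound show that, with probability tending to one, all its members satisfy

$$|(P_n-P)f|\le C'(\delta_n\|f\|_2+\delta_n^2). \tag{12}$$

For $f\in\mathcal R(\delta_n)$, let $\mu_f$ be the vector with entries $f(\widehat X_i)-R(X_i)$. Write $|\cdot|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. A net point $f_0$ nearest to $R$ has $|\mu_{f_0}|_n=O_p(\delta_n)$. With probability tending to one,

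$$|\mu_{\check R}|_n^2\le|\mu_{f_0}|_n^2+2\langle\varepsilon,\mu_{\check R}-\mu_{f_0}\rangle_n\le|\mu_{f_0}|_n^2+C\delta_n|\mu_{\check R}-\mu_{f_0}|_n.$$

The first inequality is the definition of $\check R$. The second uses B2, (6) and a union bound, conditionally on the $X_i$. Hence $P_n(\check R-R)^2=O_p(\delta_n^2)$. Applying (12) to the functions $(f-R)^2$ gives $\|\check R-R\|_2=O_p(\delta_n)$.

At $\vartheta=\theta$ the series in (7) is $O_p(n^{-1/2})$, because $|e_k|\le1$ and the ranks depend only on the $X_i$. Therefore $Q(\widehat\theta)\le Q(\theta)+1/n=O_p(\delta_n)$. It follows that $\|R_{\widehat\theta}-R\|_2=O_p(\delta_n)$, and (10) gives the stated rate.

*Step 4: linear functionals.* Fix a monomial $e$. Its sample moment in (7) is $O_p(\delta_n/\log n)$ at $\widehat\theta$ and $O_p(n^{-1/2})$ at $\theta$. Subtracting, and replacing $\widehat X_i$ by $X_i$, gives $P_n[(R_{\widehat\theta}-R)e]=o_p(\delta_n)$.

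Fix $\eta>0$, and let $f$ be a point of $\mathcal R(\eta\delta_n)$ nearest to $R_{\widehat\theta}$. Then $\|f-R\|_2=O_p(\delta_n)$, so (12) applied over this net gives

$$|(P_n-P)[(R_{\widehat\theta}-R)e]|\le2\eta\delta_n+O_p(\delta_n^2).$$

As $\eta$ is arbitrary, $P[(R_{\widehat\theta}-R)e]=o_p(\delta_n)$. By Step 3 and the density of polynomials, this extends to every fixed $e\in L^2(P)$. Applying it to $e/h'(U_0)$ and using (11) gives $\langle T\Delta(\widehat\theta),e\rangle=o_p(\delta_n)$. Since $T$ is bounded below on $\mathcal H_0$, every bounded linear functional on $\mathcal H_0$ has the form $\langle T\,\cdot\,,e\rangle$. ■

**PROOF OF THEOREM 3.** Consider one half of the sample, and let $(a,\gamma)=\Delta(\widehat\theta)$ be the error of the pilot from the other half. Assumption C gives $b^p=O(\delta_n)$, $\delta_n=O(r_n)$ and $r_n\to0$.

*Step 1: uniform bounds.* Suppose $f\in C^p[0,1]$ and $|f^{(p)}|\le2M$. Taylor's theorem and the equivalence of norms on polynomials give $\|f\|_\infty\le C(l^{-1/2}\|f\|_2+l^p)$ for $0<l\le1$. Taking $l=\delta_n^{1/p}$, we obtain

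$$\|\widehat u-u\|_\infty=O_p(\delta_n^{1-1/(2p)})=o_p(b),\qquad \|\widehat u-u\|_\infty^2=o_p(\delta_n). \tag{13}$$

Put $y_i=(Z_i-z_0)/b$ and $L_i=K(y_i)q(y_i)w_i$, and let $\widehat L_i$ be the corresponding weight in (8). For either choice of $\zeta$, (13) gives $\max_i|\widehat y_i-y_i|=o_p(1)$. Step 1 of the preceding proof then gives $\max_i|\widehat L_i-L_i|=o_p(1)$.

With probability tending to one, only observations with $|y_i|\le C_0$ contribute, for a fixed $C_0$. Write

$$P_bf=\frac{2}{nb^{d_Z}}\sum_i1(|y_i|\le C_0)f_i,$$

so that $P_b1=O_p(1)$. For large $n$ these observations stay away from the extreme corners, by the choice of $z_0$. The proof of Lemma 1 shows that every $f_{U_j}$, $0\le j\le d$, is bounded below at them. Since $(U_j,Z)$ has a bounded density,

$$E(P_ba_j^2\mid\widehat\theta)\le C\|\Delta(\widehat\theta)\|^2,\qquad\text{and hence}\qquad P_b|a_j|=O_p(\delta_n). \tag{14}$$

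*Step 2: expansion of the moment function.* Taylor's theorem and (13) give, uniformly over the contributing observations,

$$\begin{aligned}\widehat U_{id}+\beta(\zeta)^\top q(\widehat y_i)&=S(\widehat U_i)-b^p\pi(y_i)+o_p(\delta_n)\\&=U_{i0}+\sum_{j=1}^dS_j(U_i)a_j(U_{ij})-b^p\pi(y_i)+o_p(\delta_n).\end{aligned}$$

Let $A_i=\sum_{j\ge1}S_j(U_i)a_j(U_{ij})-a_0(U_{i0})$. By the mean value theorem for $\widehat h$, the residual in (8) at $\beta(\zeta)$ equals

$$\varepsilon_i+w_i[b^p\pi(y_i)-A_i]+o_p(1)\Big(\delta_n+\sum_{j=1}^d|a_j(U_{ij})|\Big),$$

again uniformly. The error $\gamma$ does not appear, because $\widehat g$ enters (8) only through the weights. By (14),

$$\widehat m(\beta(\zeta))=P_b[L(\varepsilon+b^pw\pi)]+P_b[(\widehat L-L)\varepsilon]-P_b[LwA]+o_p(\delta_n). \tag{15}$$

Conditionally on the pilot and on all the $X_i$, the second term has mean zero and variance $o_p(r_n^2)$. It is therefore $o_p(r_n)$.

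Conditionally on the pilot, the third term is an i.i.d. average, whose variance is $O_p(r_n^2\delta_n^2)$ by (14). To find its mean, put $S_0=-1$, and let $F_j(s,z)$ be the density of $(U_j,Z)$ multiplied by the value of $h'(U_0)^2S_j$ at that point. The conditional mean of $P_b[LwA]$ is

$$\sum_{j=0}^d\int a_jk_{j,b}f_{U_j},\qquad k_{j,b}(s)=\frac1{f_{U_j}(s)}\int K(y)q(y)F_j(s,z_0+by)\,dy.$$

The $k_{j,b}$ are nonrandom and, by the density bounds in Step 1, uniformly bounded. The line $z(t)=z_0$ passes through the interior of $\mathcal B$, so it meets the boundary at only two points. Thus $F_j$ is continuous at $(s,z_0)$ for all but two values of $s$. By dominated convergence, $k_{j,b}$ converges in $L^2(U_j)$ as $b\to0$.

Each coordinate of the conditional mean is therefore a fixed bounded linear functional of $\Delta(\widehat\theta)$, plus $o(1)\|\Delta(\widehat\theta)\|$. By Theorem 2 it is $o_p(\delta_n)$. Only the first term of (15), which is $O_p(r_n)$, remains.

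*Step 3: solving the equation.* For every $\beta$, in the order of symmetric matrices,

$$-\frac{\partial\widehat m}{\partial\beta^\top}\ \ge\ M^{-2}P_b[K(\widehat y)q(\widehat y)q(\widehat y)^\top]\ \xrightarrow{P}\ M^{-2}f_Z(z_0)N_1,$$

and the limit is positive definite. So with probability tending to one, (8) has a unique root $\widehat\beta$, and $\widehat\beta-\beta(\zeta)=O_p(r_n)$. On the segment between these two points, the negative Jacobian converges uniformly in probability to $J=f_Z(z_0)E(w^2\mid Z=z_0)N_1$. Hence

$$\widehat\beta-\beta(\zeta)=J^{-1}P_b[L(\varepsilon+b^pw\pi)]+o_p(r_n). \tag{16}$$

In case (a), $\beta(\zeta)=\beta(z_0)$. In case (b), the components of $\beta(\zeta)-\beta(z_0)$ with $|\alpha|\ge1$ are $O_p(b\delta_n^{1-1/(2p)})=o_p(\delta_n)$.

Averaging (16) over the two halves turns $P_b$ into the corresponding full sample average. The same argument, with no pilot or rank error, gives the same expansion for $\overline\beta$. This proves the equivalence.

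The full sample average of $L\varepsilon$, divided by $r_n$, is asymptotically normal by Lyapunov's theorem, with mean zero and variance $f_Z(z_0)E(\sigma^2w^2\mid Z=z_0)N_2$. The average of $Lw\pi$ converges in probability to $f_Z(z_0)E(w^2\mid Z=z_0)\int Kq\pi$, and $b^p/r_n\to\kappa^{p+d_Z/2}$. These facts give the stated limit. Finally, the fitted residuals equal $\varepsilon_i+o_p(1)$ uniformly over the contributing observations, which gives consistency of the sandwich variance. ■
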